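# A Chernoff–Savage theorem for contaminated normal mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Contaminated normal distributions are fitted as a protection against outliers, with no guarantee that the data follow them. The price of this protection is studied for a linear covariate effect estimated jointly with a possibly misspecified normal mixture. The covariates are bounded and independent of the errors, which have finite Fisher information and a moment of order greater than two. The fitted covariance matrices obey a slowly vanishing lower bound.

If the working model is closed under affine maps and under the addition of normal noise, every consistent local maximizer of the profile likelihood is shown to be asymptotically at least as efficient as least squares. The usual likelihood-ratio test is asymptotically valid, though possibly conservative. The fitted mixture need not converge, and it may be selected by the BIC. The result covers mixtures of contaminated normal distributions, with matrix inflation in dimension greater than one. Proportional inflation is covered for the centre of one unimodal elliptical cluster.

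Among smooth parametric models, closure under small normal noise is also shown to be necessary for the underlying information inequality. The $t$ distribution violates this inequality, and its fitted centre can be less efficient than the sample mean.

*Keywords:* Asymptotic efficiency, contaminated normal distribution, misspecification, mixture models, profile likelihood.

## 1. Introduction

The contaminated normal distribution of Tukey (1960) describes good points by one normal component and bad points by a second, inflated one. Punzo and McNicholas (2016) built a family of clustering models on it, in which the proportion of bad points and their inflation are estimated by maximum likelihood. In their simulations, the fitted means are about as accurate as those of a normal mixture when the clusters are normal. They remain accurate under $t$ clusters and under uniform noise, where the model is false.

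This raises a basic question: can fitting the contamination be worse than ignoring it? General likelihood theory offers no reassurance. Under a false model, the information equality usually fails, the asymptotic covariance matrix is a sandwich, and likelihood-ratio tests lose their level (White, 1982; Kent, 1982). Moreover, that theory needs a unique and regular limit for the estimates. Contaminated normal parameters have no such limit even for normal data.

The classical example of a safeguard that costs nothing is due to Chernoff and Savage (1958): normal-scores rank procedures are asymptotically never less efficient than their normal-theory counterparts. Herein, the same property is proved for contaminated normal likelihoods. Let $\Omega$ and $J$ be the covariance matrix and the Fisher information of the errors in a linear model. Let $\widehat V$ be the sandwich matrix that plays, for the fitted coefficients, the role that $\Omega$ plays for least squares. Theorem 1 gives
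$$\Omega^{-1}+\widehat D-o_P(1)\ \preceq\ \widehat V^{-1}\ \preceq\ J+o_P(1),$$
where $\widehat D\succeq0$ is the mean squared difference between the fitted score and the normal score. Thus any departure of the fitted score from linearity is a gain, however poor the model may be.

The theorem concerns consistent local maximizers of the profile likelihood, with a slowly vanishing lower bound on the fitted covariance matrices. It assumes bounded covariates independent of the errors, finite Fisher information, and a moment of order greater than two. The working model must be closed under affine maps and under the addition of normal noise.

The closest earlier work is of three kinds.

- **Normal mixtures as working error laws.** These were used by Phillips (1994) and Bartolucci and Scaccia (2005). Amengual et al. (2023) relate the asymptotic variance of such estimators to the semiparametric bound in a two-equation model, and report systematic gains in simulations.
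- **Estimated scores.** Stone (1975) and Bickel (1982) attain the information bound by one-step constructions. Feng et al. (2024) attain the best variance among convex M-estimators by score matching and cross-fitting. These procedures are designed for efficiency and do not maximize a mixture likelihood.
- **Mixture likelihoods for data of the assumed kind.** Van der Vaart (1996) proves efficiency in several correctly specified semiparametric mixtures. Han et al. (2026) obtain optimal rates, up to logarithms, for a common normal mean with unequal variances.

None of these results compares a misspecified mixture likelihood with least squares over general error laws.

Two ideas are used. First, adding normal noise cannot improve a maximum likelihood fit, and the heat equation turns this into one half of the information equality. The heat equation is familiar from de Bruijn's identity (Stam, 1959) and from the information matrix of normal mixtures (see Amengual et al., 2024). The comparison with the normal score that follows is in the spirit of Gastwirth and Wolff (1968). Second, the profile likelihood is enclosed between two bounds, as in Murphy and van der Vaart (2000). Here the bounds are shown to have the same limiting *distribution*, which forces them to coincide. No convergence of the fitted mixture is needed.

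The models are defined in Section 2, and the profile likelihood is expanded in Section 3. The efficiency results are proved in Section 4. Section 5 treats the converse, the $t$ distribution, and the selection of the number of clusters. Some discussion is given in Section 6.

## 2. Methodology

### 2.1. The general model

Let
$$x_i=\beta_0z_i+e_i,\qquad i=1,\dots,n,$$
with $x_i\in\mathbb R^p$, $z_i\in\mathbb R^d$, and $\beta_0$ a $p\times d$ matrix. The law of $e_i$ absorbs the intercept, any unlabelled clusters, and any outliers. The following conditions are assumed.

**(A1)** The $z_i$ are i.i.d. from a fixed law with bounded support and nonsingular covariance matrix $W$. They are independent of the $e_i$.

**(A2)** The $e_i$ are i.i.d. with a density $f_0\in\mathcal F$. The set $\{\sqrt f:f\in\mathcal F\}$ is compact in the Sobolev space $H^1(\mathbb R^p)$, and $\sup_{f\in\mathcal F}\int|x|^af<\infty$ for some $a>0$.

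For a single density, (A2) means finite Fisher information and a finite $a$th moment. Unless stated otherwise, $f_0$ may vary with $n$ within $\mathcal F$, so the conclusions hold uniformly over $\mathcal F$.

Write $s=\sqrt{f_0}$, $\psi_0=-\nabla f_0/f_0$ and $J=E\psi_0(e)\psi_0(e)'$. When $a>2$, write $\Omega=\operatorname{Cov}(e)$. The eigenvalues of these matrices are bounded away from $0$ and $\infty$ on $\mathcal F$.

The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product, $\|\cdot\|$ is the $L^2$ norm, and $P_n$ is the sample average. The constants $c$ and $C$ may change from line to line.

### 2.2. Noise-closed models

Let $\phi(\cdot;\mu,\Sigma)$ be the normal density, and let $\phi=\phi(\cdot;0,I)$. A working model is specified by a penalty $\mathrm{pen}_n(f)\in[0,\infty]$ on finite normal mixtures $f$. The value $\infty$ excludes $f$.

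The model is called **noise-closed** if $\mathrm{pen}_n(\phi)\le n$ and
$$\mathrm{pen}_n(\tilde f)\le\mathrm{pen}_n(f)$$
whenever $X\sim f$ and $\tilde f$ is the density of $b+\Gamma X+N$. Here $b\in\mathbb R^p$, $\Gamma$ is nonsingular, and $N\sim N(0,T)$ is independent of $X$, with $T\succeq0$.

This operation sends each component covariance matrix $S$ to $\Gamma S\Gamma'+T$. Hence the following models are noise-closed.

1. Mixtures of contaminated normal distributions with matrix inflation,
$$\sum_{g=1}^G\pi_g\big[\alpha_g\phi(x;\mu_g,\Sigma_g)+(1-\alpha_g)\phi(x;\mu_g,S_g)\big],\qquad \tfrac12\le\alpha_g\le1,\quad \Sigma_g\preceq S_g\preceq\eta^*\Sigma_g,$$
with the $\Sigma_g$ equal or unconstrained. For $p=1$, this is the model of Punzo and McNicholas (2016) with its boundary values included; they use $\eta^*=1000$.
2. Mixtures of at most $G$ normal distributions, with equal or unconstrained covariance matrices. These allow contamination in the mean.
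3. Any collection of such models compared by the AIC or the BIC. Each density receives the smallest penalty among the models containing it.
4. All finite normal mixtures, with no penalty.

### 2.3. Maximum likelihood estimation

To keep the likelihood bounded, fix $0<\sigma=\sigma_n\le1$ with
$$\sigma\to0,\qquad\log(1/\sigma)=o(\log n).$$
Let $\mathcal M_n$ be the set of finite normal mixtures whose component covariance matrices are all $\succeq\sigma^2I$. Put
$$l(\beta,f)=\sum_{i=1}^n\log f(x_i-\beta z_i)-\mathrm{pen}_n(f),\qquad pl(\beta)=\max_{f\in\mathcal M_n}l(\beta,f).$$
A pair $(\beta,f)$ is **optimal** if $f$ attains this maximum.

Attainment is assumed. In the examples it follows from the usual compactness argument, together with Carathéodory's theorem in the last one. Penalties are Borel functions of the parameters, so the selections made below can be taken universally measurable.

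For a pair $(\beta,f)$ with residuals $r_i=x_i-\beta z_i$, define
$$\psi=-\nabla\log f,\qquad A=P_n\nabla\psi(r),\qquad B=P_n\psi(r)\psi(r)',\qquad V=A^{-1}BA^{-1}.$$
Let $\bar r$ and $\Omega_n$ be the sample mean and covariance matrix of the residuals, and put
$$\psi_N(x)=\Omega_n^{-1}(x-\bar r),\qquad D=P_n(\psi-\psi_N)(r)\,(\psi-\psi_N)(r)'.$$
Hats denote evaluation at the fitted pair.

## 3. The profile likelihood

In this section the penalty is arbitrary, while $\beta_0=0$, $Ez=0$ and $W=I$. We write $\delta$ for $\beta$, so that $r_i=e_i-\delta z_i$, and put
$$\Delta=n^{-1/2}\sum_{i=1}^n\psi(r_i)z_i'.$$
It suffices to prove all limit statements along subsequences. We therefore assume from now on that $s$ converges in $H^1$.

### 3.1. Uniform approximations

For $f\in\mathcal M_n$, let $L=-\log f-\frac p2\log(2\pi\sigma^2)$, so that $L\ge0$ and $\psi=\nabla L$. The first lemma uses an argument of Jiang and Zhang (2009).

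**Lemma 1.** *For $k=1,2,3$, $|\nabla^kL|\le C\sigma^{-k}(1+L)^{k/2}$. Moreover, $\sqrt{1+L}$ is Lipschitz with constant $1/\sigma$.*

*Proof.* There is a probability measure $\nu$ with $e^{-L(x)}=\int e^{-|x-y|^2/2\sigma^2}d\nu(y)$. Under the posterior law of $y$ given $x$, the vector $U=(x-y)/\sigma$ satisfies $Ee^{|U|^2/2}=e^{L}$. Hence $E|U|^2\le2L$ and $P(|U|^2>2L+2t)\le e^{-t}$. Now $\sigma\nabla L=EU$, $\sigma^2\nabla^2L=I-\operatorname{Cov}U$, and $\sigma^3\nabla^3L$ is the third central moment of $U$. ∎

Given $\tau>0$ and $u_n=n^{o(1)}$, call $(\delta,f)$ **tame** if $|\delta|\le1$, $f\in\mathcal M_n$ and $P_n\{1+L(r)\}^{1+\tau}\le u_n$. For such a pair,
$$\max_i\{1+L(r_i)\}\le(nu_n)^{1/(1+\tau)}.\tag{1}$$

**Lemma 2.** *Fix $M<\infty$ and a bounded Lipschitz map $\zeta:\mathbb R^p\to\mathbb R^p$. The following hold uniformly over tame pairs.*

*(a) $\max_i|\psi(r_i)|=o(\sqrt n)$.*

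*(b) For all unit vectors $v,w$,*
$$\big|v'\{A-P_n\psi(r)\zeta(r)'\}w\big|\le(v'Bv)^{1/2}\Big(E\big[w'\{\psi_0(e)-\zeta(e-\delta z)\}\big]^2\Big)^{1/2}+o_P(1).$$

*(c) If $\mathrm{pen}_n(f)<\infty$, then, for all $|t|\le M$,*
$$l(\delta+t/\sqrt n,f)-l(\delta,f)=\langle\Delta,t\rangle-\tfrac12R(t)+o_P(1),$$
*where $|R(t)|\le C(1+\operatorname{tr}B)|t|^2$. If $|\delta|\le M/\sqrt n$, one may take $R(t)=\langle t,At\rangle$.*

*Proof.* Part (a) follows from Lemma 1 and (1).

Let $P$ be the law of $(e,z)$. For some $c_0\in(0,1/4]$,
$$\sup\{|(P_n-P)F|:\ |F|\le1,\ \operatorname{Lip}F\le1\}=O_P(n^{-c_0})\tag{2}$$
(cf. Dudley, 1969). Indeed, partition a cube of side $n^\gamma$ into cells of side $n^{-\gamma}$. The expected supremum is then at most $C(n^{-a\gamma}+n^{-\gamma}+n^{\gamma(p+d)-1/2})$, and one may take $\gamma=1/\{4(p+d)\}$.

Let $\Lambda=n^{c_0/2}$ and $\bar\psi=\chi(L/\Lambda)\psi$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Replacing $\psi$ by $\bar\psi$ changes the averages of $\psi\zeta'$, $\psi\psi'$, $\nabla\psi$ and $(tz)'\nabla\psi\,(tz)$ by at most
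$$C\sigma^{-2}P_n(1+L)\mathbf 1\{L>\Lambda\}\le C\sigma^{-2}u_n\Lambda^{-\tau}\to0.\tag{3}$$
After the replacement, these functions of $(e,z)$ have supremum and Lipschitz constant at most $C\sigma^{-3}\Lambda^{3/2}=o(n^{c_0})$. By (2), $P_n$ may be replaced by $P$ with a uniform error $o_P(1)$.

Since $\nabla f_0=2s\nabla s$ is integrable, integration by parts gives, for each $z$,
$$\int\nabla\bar\psi(e-\delta z)f_0(e)\,de=\int\bar\psi(e-\delta z)\psi_0(e)'f_0(e)\,de.\tag{4}$$
The Cauchy–Schwarz inequality now proves (b).

For (c), Lemma 1 and (1) bound the third-order Taylor remainder by
$$Cn^{-1/2}\sigma^{-3}u_n(nu_n)^{1/(2+2\tau)}\to0.$$
The quadratic term is $P\{(tz)'\nabla\bar\psi(r)(tz)\}+o_P(1)$, and (4) gives the stated bound. If $|\delta|\le M/\sqrt n$, replacing $r$ by $e$ costs at most $Cn^{-1/2}\sigma^{-3}\Lambda^{3/2}\to0$. Independence of $e$ and $z$ then gives $\langle t,At\rangle+o_P(1)$. ∎

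Taking $\zeta=0$ in (b) gives
$$|v'Aw|\le(v'Bv)^{1/2}(w'Jw)^{1/2}+o_P(1).\tag{5}$$

### 3.2. The covariates given the residuals

Two conditions are imposed in the rest of this section. They will be verified for each model considered later.

**(T)** For some $\tau$ and $u_n$, with probability tending to one, all optimal pairs with $|\delta|\le1$ are tame.

**(N)** There is a constant $\kappa$ such that, for every sequence $\delta_n\to0$, with probability tending to one, all optimal pairs with $|\delta|\le\delta_n$ satisfy $A\succeq\kappa^{-1}I$ and $\operatorname{tr}B\le\kappa$.

By (5), the matrices $A$ in (N) are also bounded above.

Select an optimal density as a function of the residual vector alone. For a deterministic matrix $h$, let $A_h,B_h,\Delta_h$ refer to this selection at $\delta=h/\sqrt n$. Given the residuals, the selected density is fixed and the $z_i$ remain independent.

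**Lemma 3.** *(a) Fix $h$. The laws of the residual vectors at $h/\sqrt n$ and at $0$ are at total variation distance $o(1)$. Up to an $o_P(1)$ term, $\Delta_h+A_hh$ is, conditionally on the residuals at $h/\sqrt n$, asymptotically normal with independent $N(0,B_h)$ columns.*

*(b) For all $\varepsilon>0$ and $\delta_n\to0$,*
$$\lim_{K\to\infty}\limsup_nP\Big(|\Delta_k+A_kk|>\varepsilon|k|\ \text{ for some }k\in\mathbb Z^{p\times d}\text{ with }K\le|k|\le\sqrt n\,\delta_n\Big)=0.$$

Conditional asymptotic normality means that the conditional characteristic function differs from the normal one by $o_P(1)$.

*Proof.* Put $s_z(r)=s(r+\delta z)$. A residual has density $q_\delta=E_zs_z^2$. Let $m(r)=E(z\mid r)$, and let $\tilde z$ be an independent copy of $z$. For a bounded function $F$ with $EF(z)=0$,
$$q_\delta\,E\{F(z)\mid r\}=E_{z,\tilde z}\big[\{F(z)-F(\tilde z)\}(s_z-s_{\tilde z})s_z\big].\tag{6}$$
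Since $\|s_z-s_{\tilde z}\|\le C|\delta|$, the Cauchy–Schwarz inequality yields
$$E|m(r)|^2+E|E(zz'\mid r)-I|^2\le C|\delta|^2.\tag{7}$$

Given $\varepsilon>0$, choose a smooth, compactly supported $\zeta$ with $\|2\nabla s+\zeta s\|\le\varepsilon$ for all large $n$. Translation is continuous in $L^2$, uniformly on compact sets. Hence, for all sufficiently small $|\delta|$,
$$s_z=s\,(1-\tfrac12\zeta'\delta z)+R_1,\qquad s_z-s_{\tilde z}=-\tfrac12\zeta'\delta(z-\tilde z)\,s_z+R_2,$$
where $\zeta$ is evaluated at $r$ and $\|R_1\|+\|R_2\|\le C\varepsilon|\delta|$. The constant $C$ does not depend on $\zeta$.

Take the $L^2$ norm over $z$ in the first expansion. This gives
$$\big\|\sqrt{q_\delta}-s(1+|\delta'\zeta|^2/4)^{1/2}\big\|\le C\varepsilon|\delta|.$$
Thus $\|\sqrt{q_\delta}-s\|=o(|\delta|)$, which proves the total variation claim.

Insert the second expansion in (6), with $F(z)=z$. Then $m=-\frac12\{E(zz'\mid r)+I\}\delta'\zeta$, up to a term of $L^2(q_\delta)$ norm at most $C\varepsilon|\delta|$. By (7) and the choice of $\zeta$, for sufficiently small $|\delta|$,
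$$E|m(r)+\delta'\zeta(r)|^2\le C\varepsilon^2|\delta|^2,\qquad E|\psi_0(e)-\zeta(r)|^2\le C\varepsilon^2.\tag{8}$$

Define
$$\Xi_h=n^{-1/2}\sum_i\psi(r_i)\{z_i-m(r_i)\}',\qquad Z_h=\sum_i|m(r_i)+\delta'\zeta(r_i)|^2.$$
By Lemma 2(b), (8) and (N), with probability tending to one,
$$|\Delta_h+A_hh-\Xi_h|\le C\sqrt{Z_h}+C\varepsilon|h|\qquad\text{for all }|h|\le\sqrt n\,\delta_n.\tag{9}$$

The variable $Z_h$ is a sum of independent, bounded, nonnegative terms, and its mean is at most $C\varepsilon^2|h|^2$. Chernoff's inequality gives
$$P(Z_h>2C\varepsilon^2|h|^2)\le e^{-c\varepsilon^2|h|^2}.$$
Hoeffding's inequality, applied conditionally on the residuals, gives
$$P(|\Xi_h|>\varepsilon|h|,\ \operatorname{tr}B_h\le\kappa)\le Ce^{-c\varepsilon^2|h|^2}.$$
Both bounds are summable over the lattice. As $\varepsilon$ is arbitrary, (b) follows.

For fixed $h$, (9) and Markov's inequality give $\Delta_h+A_hh=\Xi_h+o_P(1)$. The conditional covariance matrix of $\operatorname{vec}\Xi_h$ is $P_n\{\operatorname{Cov}(z\mid r)\otimes\psi\psi'\}$. By (3) and (7), it differs from $I\otimes B_h$ by $O_P(\sigma^{-2}\Lambda n^{-1/2})+o_P(1)=o_P(1)$. Lemma 2(a) supplies the Lindeberg condition. ∎

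### 3.3. Quadratic expansion

**Proposition 1.** *Under (T) and (N), there is a consistent sequence that locally maximizes $pl$ with probability tending to one. For every such sequence $\hat\delta$, and every $\hat f$ optimal at $\hat\delta$,*
$$\sqrt n\,\hat\delta=A_0^{-1}\Delta_0+o_P(1),\qquad 2\{pl(\hat\delta)-pl(0)\}=\langle\Delta_0,A_0^{-1}\Delta_0\rangle+o_P(1).$$
*Moreover, $\widehat A=A_0+o_P(1)$ and $\widehat B=B_0+o_P(1)$.*

*Proof.* Put
$$Q(h)=pl(h/\sqrt n)-pl(0),\qquad Q_0(h)=\langle\Delta_0,h\rangle-\tfrac12\langle h,A_0h\rangle.$$
Holding an optimal density fixed in Lemma 2(c) gives
$$Q(h+t)\ge Q(h)+\langle\Delta,t\rangle-C|t|^2-o_P(1).\tag{10}$$
Here $\Delta$ belongs to any optimal pair at $h/\sqrt n$. The bound is uniform in $|h|\le\sqrt n\,\delta_n$ and in bounded $t$.

*Step 1: pointwise expansion.* Fix $h$. Apply Lemma 2(c) once at $0$ and once at $h/\sqrt n$. This gives
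$$Y_0-o_P(1)\le Q(h)\le Y_1+o_P(1),$$
where
$$Y_0=Q_0(h),\qquad Y_1=\langle\Delta_h+A_hh,h\rangle-\tfrac12\langle h,A_hh\rangle.$$
Both variables are tight. By Lemma 3(a),
$$Ee^{i\lambda Y_1}=E\exp\big\{-\tfrac i2\lambda\langle h,A_hh\rangle-\tfrac12\lambda^2\langle h,B_hh\rangle\big\}+o(1).$$
The same formula holds for $Y_0$, with $(A_0,B_0)$ in place of $(A_h,B_h)$.

These two pairs are the same function of two residual vectors whose laws are asymptotically equal in total variation. Every subsequential limit of $(Y_0,Y_1)$ therefore has identically distributed coordinates. The coordinates are also ordered, so they are equal almost surely. Hence $Q(h)=Q_0(h)+o_P(1)$.

*Step 2: uniform expansion.* By Lemma 2(c), $Q\ge Q_0-o_P(1)$ uniformly on bounded sets. Write $h=\sum_jw_jh_j$ as a convex combination of the vertices of its cell in a grid of mesh $\varepsilon$. Average (10) over $t=h_j-h$; the linear term cancels. Step 1 and the concavity of $Q_0$ give
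$$Q(h)\le\sum_jw_jQ(h_j)+C\varepsilon^2+o_P(1)\le Q_0(h)+C\varepsilon^2+o_P(1).$$
So $Q=Q_0+o_P(1)$ uniformly on bounded sets.

The function $Q$ is continuous, by Lemma 1. The function $Q_0$ is uniformly strictly concave and has a tight maximizer. If $M_n\to\infty$ slowly enough, the maximum of $Q$ over $|h|\le M_n$ is therefore interior with probability tending to one. This proves existence.

*Step 3: rate of convergence.* Let $\hat h=\sqrt n\,\hat\delta$. Choose $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$ and $P(|\hat\delta|\le\delta_n/2)\to1$. Since $\hat\delta$ also locally maximizes $l(\cdot,\hat f)$, we have $\widehat\Delta=0$.

If $\hat h\ne0$, let $k$ be a lattice point nearest to $\hat h+b\hat h/|\hat h|$, and put $t=k-\hat h$. By (N), the constant $b$ can be chosen so large that $\langle A_k\hat h,t\rangle\ge2|\hat h|$. Also $|t|\le M:=b+\sqrt{pd}$.

Apply (10) from $\hat h$ to $k$ and from $k$ to $\hat h$, and add the results. This gives
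$$\langle\Delta_k,t\rangle\ge-2CM^2-o_P(1).$$
Now use Lemma 3(b) with $\varepsilon=1/M$ and $K$ large. Outside an event of arbitrarily small probability, either $|k|<K$ or
$$\langle\Delta_k,t\rangle\le-\langle A_kk,t\rangle+|k|\le-|\hat h|+M.$$
Hence $\hat h=O_P(1)$.

By (10) at $\hat h$ and Step 2, $\langle\Delta_0-A_0\hat h,t\rangle\ge-C|t|^2-o_P(1)$ for all bounded $t$. Thus $\Delta_0-A_0\hat h=o_P(1)$, and both expansions follow.

*Step 4: the fitted matrices.* By Lemma 1 and (1), the pair $(0,\hat f)$ is tame with $2u_n$ in place of $u_n$, with probability tending to one. For the same reasons,
$$P_n|\hat\psi(\hat r)-\hat\psi(e)|^2=O_P\big(n^{-1}\sigma^{-4}u_n(nu_n)^{1/(1+\tau)}\big)=o_P(1).$$
Lemma 2(c) gives $l(0,\hat f)\ge pl(0)-O_P(1)$. For large $M$, therefore, $\hat f$ belongs with probability close to one to
$$\mathcal N_M=\{f:\ (0,f)\text{ is tame with }2u_n,\ \ l(0,f)\ge pl(0)-M,\ \ \operatorname{tr}B\le M\}.$$
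This set depends on the errors alone.

Let $\psi^\circ$ be the score selected at $0$. Choose $\tilde f\in\mathcal N_M$, as a function of the errors, so that $P_n|\tilde\psi(e)-\psi^\circ(e)|^2$ is at least half its supremum over $\mathcal N_M$. Let $\widetilde\Delta$ refer to $(0,\tilde f)$. For fixed $h$, Lemma 2(c) and Step 1 give
$$-M+\langle\widetilde\Delta,h\rangle-C(1+M)|h|^2-o_P(1)\le Q(h)\le\langle\Delta_0,h\rangle+o_P(1).$$
So $\langle\widetilde\Delta-\Delta_0,h\rangle$ stays below a fixed constant with probability tending to one.

Given the errors, this variable is asymptotically normal with mean zero and variance $P_n|h'(\tilde\psi-\psi^\circ)(e)|^2$, by Lemma 2(a). That variance must therefore tend to zero in probability. Letting $h$ run over a basis, we conclude that
$$P_n|\hat\psi(\hat r)-\psi^\circ(e)|^2=o_P(1).$$
This proves the claim for $\widehat B$. Lemma 2(b), with the function $\zeta$ of (8), then gives $|\widehat A-A_0|\le C\varepsilon+o_P(1)$ for every $\varepsilon>0$. ∎

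## 4. Efficiency

Lemma 4 is an inequality that holds in every sample. Theorem 1 combines it with Proposition 1 for all noise-closed models. Theorem 2 treats proportional inflation, which is not noise-closed when $p>1$.

### 4.1. An information inequality

**Lemma 4.** *In a noise-closed model, every optimal pair satisfies*
$$P_n\psi(r)=0,\qquad B\preceq A,\qquad|P_n\psi(r)r'-I|\le\sigma^2\operatorname{tr}(A-B).$$

*Proof.* Translating $f$ gives the first identity.

Convolution with $N(0,tT)$ preserves $\mathcal M_n$ and does not increase the penalty. By the heat equation, the right derivative of $P_n\log f(r)$ along this path is
$$\tfrac12\operatorname{tr}\Big(T\,P_n\frac{\nabla^2f}{f}\Big)=\tfrac12\operatorname{tr}\{T(B-A)\}.$$
It must be nonpositive for every $T\succeq0$. Hence $B\preceq A$.

Finally, let $|\Gamma|\le1$ and replace $X\sim f$ by $(I+t\Gamma)X+N(0,2t\sigma^2I)$. For small $t\ge0$, the component covariance matrices remain $\succeq\{(1-t)^2+2t\}\sigma^2I\succeq\sigma^2I$. The right derivative is now
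$$\langle P_n\psi(r)r'-I,\Gamma\rangle-\sigma^2\operatorname{tr}(A-B).$$
It is nonpositive for every such $\Gamma$, which proves the last claim. ∎

### 4.2. Noise-closed models

**Theorem 1.** *Assume (A1) and (A2) with $a>2$, and let the model be noise-closed. There is a consistent sequence $\hat\beta$ that locally maximizes $pl$ with probability tending to one. Every such sequence, with any $\hat f$ optimal at $\hat\beta$, has the following properties.*

*(a) The matrix $\sqrt n\,\widehat V^{-1/2}(\hat\beta-\beta_0)W^{1/2}$ converges in law to a matrix of independent standard normal variables.*

*(b) $\Omega^{-1}+\widehat D-o_P(1)\preceq\widehat V^{-1}\preceq J+o_P(1)$.*

*(c) Let $\hat\beta_{LS}$ be the least squares estimator, fitted with an intercept. For every closed convex set $\mathcal K=-\mathcal K$,*
$$\liminf_n\Big[P\{\sqrt n(\hat\beta-\beta_0)\in\mathcal K\}-P\{\sqrt n(\hat\beta_{LS}-\beta_0)\in\mathcal K\}\Big]\ge0.$$

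*(d) For every $t>0$,*
$$\limsup_nP\big[2\{pl(\hat\beta)-pl(\beta_0)\}>t\big]\le P(\chi^2_{pd}>t).$$

*Proof.* The model is translation invariant, so we may assume $\beta_0=0$, $Ez=0$ and $W=I$.

We first verify (T). Let $\rho_n=P_n(1+|e|)^a=O_P(1)$, and let $(\delta,f)$ be optimal with $|\delta|\le1$. Comparison with $\phi$ gives
$$P_nL(r)\le p\log(1/\sigma)+\tfrac12P_n|r|^2+1.$$
Some residual therefore satisfies $L(r_j)+|r_j|^2\le C\rho_n/\sigma$. By the Lipschitz bound of Lemma 1,
$$1+L(x)\le C\rho_n\sigma^{-3}(1+|x|^2)\qquad\text{for all }x.$$
Thus (T) holds with $\tau=a/2-1$ and $u_n=\sigma^{-3a/2}\log n$.

Next, combine $B\preceq A$ with (5), taking $v=w$. Uniformly over optimal pairs with $|\delta|\le1$,
$$B\preceq A\preceq J+o_P(1).\tag{11}$$
Since $\sigma\to0$, Lemma 4 now gives $P_n\psi(r)(r-\bar r)'=I+o_P(1)$. For $|\delta|\le\delta_n$, we also have $\Omega_n=\Omega+o_P(1)$ uniformly. Expanding the definition of $D$ yields
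$$B=\Omega^{-1}+D+o_P(1).\tag{12}$$
Equations (11) and (12) prove (N). Proposition 1 and Lemma 3(a), at $h=0$, give (a). They also show that the normal limit is asymptotically independent of $\widehat V$.

For (b), note that $AB^{-1}A\succeq A\succeq B$, so the lower bound follows from (12). The upper bound is (5) with $v$ proportional to $B^{-1}Aw$.

For (c), pass to a subsequence along which $\widehat V$ converges in law. Then $\sqrt n\,\hat\beta$ converges to a mixture of centred normal laws. Their covariance matrices are nonsingular and, by (b), no larger than the limiting covariance matrix of least squares. A centred normal law with a smaller covariance matrix gives at least as much mass to every symmetric convex set (Anderson, 1955). This proves (c).

Finally, $\langle\Delta_0,A_0^{-1}\Delta_0\rangle\le\langle\Delta_0,B_0^{-1}\Delta_0\rangle$, and the right side converges in law to $\chi^2_{pd}$. This proves (d). ∎

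The theorem holds uniformly over $\mathcal F$. In particular, it covers contamination so slight that the BIC remains undecided between the normal and the contaminated model.

### 4.3. Proportional inflation

Consider a single cluster, $x_i=\mu_0+e_i$, and the component density of Punzo and McNicholas (2016),
$$\alpha\,\phi(x;\mu,\Sigma)+(1-\alpha)\,\phi(x;\mu,\eta\Sigma),\qquad\tfrac12\le\alpha\le1,\quad1\le\eta\le\eta^*<\infty.\tag{13}$$
No lower bound on $\Sigma$ is imposed.

**Theorem 2.** *Assume (A2) with $a>2$. Suppose that every density in $\mathcal F$ is elliptical about $0$, with a nonincreasing generator. Let $\hat\mu$ be the mean of any global maximum likelihood fit of (13). Then conclusions (a)–(d) of Theorem 1 hold for $\hat\mu$, with $d=1$, $W=1$, and the sample mean in place of least squares.*

*Proof.* Take $\mu_0=0$. The density (13) is at most $(\eta^*)^{p/2}\phi(x;\mu,\eta^*\Sigma)$. Comparison with the normal likelihood shows that, with probability tending to one, all maximizers lie in a fixed compact set. The same is true of the maximizers for each fixed $|\mu|\le1$. Restricting the model to $\mathcal M_n$ therefore changes none of them.

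On this compact set, $\log f$, $\psi\psi'$ and $\nabla\psi$ are continuous and bounded by $C(1+|x|^2)$. Hence (T) and the uniform law of large numbers hold. The fitted parameters approach the set of maximizers of $E\log f(e)$, computed under the limit of $f_0$.

To describe this set, choose coordinates in which that limit is spherical with $\Omega=I$. We use a rearrangement argument (cf. Davies, 1987). With $\mathcal E_t=\{x:(x-\mu)'\Sigma^{-1}(x-\mu)\le t\}$,
$$\log f(x)=c(\det\Sigma,\alpha,\eta)-\int_0^\infty\mathbf 1\{x\notin\mathcal E_t\}\,w_{\alpha,\eta}(t)\,dt,\qquad w_{\alpha,\eta}>0.$$
The error density is a mixture of uniform densities on centred balls.

Replace $(\mu,\Sigma)$ by $(0,(\det\Sigma)^{1/p}I)$. This preserves the volume of $\mathcal E_t$ and maximizes its intersection with each such ball. Unless $\mathcal E_t$ was already a centred ball, the increase is strict whenever the two volumes are close enough. Every population maximizer therefore has $\mu=0$ and $\Sigma\propto I$. In particular, $\hat\mu$ is consistent.

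At such a maximizer, $E\psi=0$, and $E\nabla\psi$, $E\psi\psi'$ and $E\psi e'$ are multiples of $I$. Rescaling $\Sigma$ gives $E\psi e'=I$. Convolution with $N(0,t\Sigma)$ stays in (13), because it changes $\eta$ to $(\eta+t)/(1+t)$. As in Lemma 4, this gives $E\psi\psi'\preceq E\nabla\psi$.

Consequently, uniformly over optimal pairs with $|\mu|\le\delta_n$, both $B\preceq A+o_P(1)$ and (12) hold. Condition (N) follows.

Now introduce independent random signs $z_i$. Then
$$z_ix_i=\mu_0z_i+z_ie_i,$$
where $z_ie_i$ has density $f_0$ and is independent of $z_i$. The centred densities (13) are even, so this change leaves the likelihood, $A$ and $B$ unaltered. Proposition 1 applies, with these centred densities as the model. The proof ends as for Theorem 1, with an extra $o_P(1)$ in each matrix inequality. ∎

If $\eta^*>1$, the gain is strict for every fixed nondegenerate normal scale mixture covered by the theorem, such as a $t$ distribution with more than two degrees of freedom. Indeed, with $\Omega=I$ and $\eta>1$, Jensen's inequality gives $E\{\phi(e;0,\eta I)/\phi(e)\}>1$. A small bad component therefore improves on the best normal density. No population maximizer then has a linear score, and $\widehat D$ stays away from zero by compactness.

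## 5. Further aspects

### 5.1. Necessity of closure under noise

For a regular misspecified fit, the likelihood-ratio statistic for the slopes tends to a weighted sum of $\chi^2$ variables. The weights are the eigenvalues of $A^{-1}B$ (Kent, 1982). Validity at all levels thus requires $B\preceq A$. The next result identifies the models with this property.

Let $\{f_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^m$ open, be positive densities that are smooth in $(\theta,x)$. Assume that:

- the map $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$, with linearly independent partial derivatives;
- each $f_\theta$ has finite Fisher information and integrable $x$-derivatives of orders one and two.

Call a density $f_0=(1+k)f_\theta$ a *perturbation at $\theta$* if $k$ is smooth and compactly supported, $|k|<1$, and $\theta$ solves the population likelihood equations under $f_0$. In this subsection and the next, $A$ and $B$ denote expectations under $f_0$.

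**Theorem 3.** *The following are equivalent.*

*(i) $B\preceq A$ for every $\theta$ and every perturbation at $\theta$.*

*(ii) For every $\theta$ and $T\succeq0$, there is a $C^1$ curve with $\theta(0)=\theta$ such that $f_{\theta(t)}$ is the convolution of $f_\theta$ with $N(0,tT)$ for all small $t\ge0$.*

*Proof.* Perturbations correspond to the functions $k$ with $\int kf_\theta=0$ and $\int k\,\partial_\theta f_\theta=0$. For these,
$$B-A=\int(1+k)\nabla^2f_\theta=\int k\,\nabla^2f_\theta.$$
Both $k$ and $-k$ are allowed. Thus (i) holds exactly when this integral vanishes for all such $k$.

By linear algebra, this means that each entry of $\nabla^2f_\theta$ lies in the span of $f_\theta$ and its $\theta$-derivatives. Integration over $x$ shows that the coefficient of $f_\theta$ is zero. So (i) is equivalent to the existence, for each $T\succeq0$, of vectors $v_T(\theta)$ with
$$\tfrac12\operatorname{tr}(T\nabla^2f_\theta)=v_T(\theta)'\partial_\theta f_\theta.\tag{14}$$

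Differentiating (ii) at $t=0$ gives (14). Conversely, suppose that (14) holds. Linear independence makes $v_T$ smooth. Along an integral curve of $v_T$, the density solves the heat equation, and taking Fourier transforms gives (ii). ∎

Two familiar models fail this test on every open set of parameters. The first is (13) with $p>1$, because $\Sigma+tT$ and $\eta\Sigma+tT$ are not proportional in general. This is why Theorem 1 uses matrix inflation. The second is the $t$ family, because a convolution with a nonsingular normal law extends to an entire function and a $t$ density does not.

### 5.2. Comparison with the $t$ distribution

The $t$ distribution is the main competitor of the contaminated normal in robust clustering (Peel and McLachlan, 2000). It also lacks the efficiency guarantee, even in the setting of Theorem 2.

**Proposition 2.** *There is a symmetric, unimodal, compactly supported density on $\mathbb R$, with finite Fisher information and variance one, with the following property. At every maximizer of the expected $t$ log-likelihood over location, scale and degrees of freedom $\nu\in[1,\infty]$, the sandwich variance $B/A^2$ exceeds one.*

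*Proof.* For a symmetric unimodal variable $X$, the optimal location is $0$, as in the proof of Theorem 2. Let $\theta=1/\nu\in[0,1]$, and let $\xi$ be the inverse squared scale. Up to a constant, the expected log-likelihood is
$$\ell(\theta,\xi)=c(\theta)+\tfrac12\log\xi-\frac{1+\theta}{2\theta}E\log(1+\theta\xi X^2),\qquad c(\theta)=-\frac\theta4+O(\theta^3).$$
All these $t$ densities are at most $C\sqrt\xi/(1+\xi x^2)$. This confines the maximizers below to a compact set.

Suppose that $X$ is bounded, with $EX^2=1$, $EX^4=3+\gamma$ and $EX^6=m_6$. Up to terms of third order in $(\gamma,\theta,\xi-1)$,
$$\ell(\theta,\xi)-\ell(0,1)=\frac{\gamma\theta}4-\frac{(\xi-1)^2}4+\theta(\xi-1)+\Big(\frac34-\frac{m_6}6\Big)\theta^2.\tag{15}$$
The score is proportional to $x/(1+\theta\xi x^2)$. To the same order,
$$B/A^2=1-2\gamma\theta+(3m_6-39)\theta^2.\tag{16}$$

We construct a law with $\gamma=0$ and $m_6>33$ for which $(0,1)$ is the unique maximizer. Let $U$ have density proportional to $(7-x^2)_+^2$. Then $EU^2=1$ and $EU^4=7/3$. With an independent $\chi_7^2$ variable, $U(\chi^2_7/7)^{1/2}$ is standard normal. A $t$ log-density is convex in $x^2$. Jensen's inequality and Gibbs' inequality therefore show that $(0,1)$ is the unique maximizer for $U$.

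Let $X$ equal $bU$ with probability $\omega b^{-4}$ and $U$ otherwise, and rescale it to variance one. For large $b$, its kurtosis increases through $3$ at some $\omega=\omega_b$, with $\omega_b\to2/7$. Take $\omega=\omega_b$. As $b\to\infty$, $X$ tends to $U$ in law and in second moment, so all maximizers approach $(0,1)$. Also $m_6\to\infty$.

Now use
$$\log(1+y)\ge y-\frac{y^2}2+\frac{y^3}{3(1+y)}.$$
It bounds $\ell(\theta,\xi)-\ell(0,1)$ above by the right side of (15), with $\gamma=0$ and with $m_6$ replaced by $\xi^3E\{X^6/(1+\theta\xi X^2)\}$. The third-order error is uniform in $b$. For large $b$, this replacement exceeds $20$ on a fixed neighbourhood of $(0,1)$. The bound is then negative near $(0,1)$, except at that point itself. So $(0,1)$ is the unique maximizer.

Fix such a $b$, with $m_6>33$, and increase $\omega$ slightly. As $\gamma\downarrow0$, every maximizer tends to $(0,1)$. By (15), it satisfies $\xi=1+O(\gamma)$ and $\theta=3\gamma/(4m_6-42)+o(\gamma)$. By (16),
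$$\frac B{A^2}=1+\frac{3(m_6-33)}{(4m_6-42)^2}\,\gamma^2+o(\gamma^2)>1.\qquad∎$$

### 5.3. Model selection

When the number of clusters is not bounded in advance, the upper bound in Theorem 1(b) is attained, and no variance is required. Suppose that, for some $\lambda_n=n^{o(1)}$,
$$\mathrm{pen}_n(\phi)\le\lambda_n,\qquad\mathrm{pen}_n\{(1-w)f+w\phi(\cdot;\mu,S)\}\le\mathrm{pen}_n(f)+\lambda_n\tag{17}$$
for all $f,w,\mu,S$. This covers the AIC and the BIC over all $G$, with unconstrained covariance matrices, as well as the unpenalized estimator.

**Theorem 4.** *Assume (A1) and (A2), with $f_0$ fixed and any $a>0$. Let the model be noise-closed and satisfy (17). With probability tending to one, $pl$ has a global maximizer. For any such maximizer,*
$$\sqrt n\operatorname{vec}(\hat\beta-\beta_0)\Rightarrow N(0,W^{-1}\otimes J^{-1}),\qquad2\{pl(\hat\beta)-pl(\beta_0)\}\Rightarrow\chi^2_{pd}.$$

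*Proof.* Normalize as in Theorem 1. Compare an optimal $f$ with $(1-1/n)f+n^{-1}\phi(\cdot;r_i,\sigma^2I)$. This gives $L(r_i)\le\log n+1+\lambda_n$ for every $i$. Hence (T) and (11) hold.

By Proposition 1, it remains to prove two facts: global maximizers are consistent, and $B\succeq J-o_P(1)$ uniformly over optimal pairs with $|\delta|\le\delta_n$. The integral $\ell_0=\int f_0\log f_0$ is finite, by the Sobolev embedding and the moment condition.

*Lower bound.* Mix the densities $\phi(\cdot;0,4^jI)$, $0\le j\le C\log n$, with weights proportional to $2^{-j}$. For large $C$, with probability tending to one, this mixture exceeds $k(x)=c(1+|x|)^{-p-1}$ at all residuals with $|\delta|\le1$. Note that $\log k$ is integrable under $f_0$.

Finite normal mixtures are dense in $L^1$ among densities. By Fatou's lemma, for each $\varepsilon>0$ there are such a mixture $f_1$ and a weight $w>0$ with
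$$\int f_0\log\{(1-w)f_1+wk\}\ge\ell_0-\varepsilon.$$
The combination of the two mixtures has penalty $O(\lambda_n\log n)=o(n)$. The uniform law of large numbers gives
$$\inf_{|\delta|\le\delta_n}pl(\delta)/n\ge\ell_0-o_P(1).\tag{18}$$

*Upper bound.* Fix $\rho>0$. For $f\in\mathcal M_n$, the function $\log(1+f/\rho)$ has Lipschitz constant at most $C\sigma^{-p-1}/\rho$ and integral at most $1/\rho$. Replace it by its minimum on each cube of a grid of mesh $\sigma^{p+2}$. The error is $O(\sigma)$, and the minima sum to at most $n^{o(1)}$.

The sets $\{(e,z):e-\delta z\in\text{a cube}\}$ are intersections of $2p$ half-spaces. They form a Vapnik–Chervonenkis class, so their empirical probabilities have uniform error $O_P(n^{-1/2})$. Hence, uniformly over all $\delta$ and all $f\in\mathcal M_n$,
$$P_n\log f(r)\le E\log\{f(e-\delta z)+\rho\}+o_P(1).$$
For any density $f$, the inequality $\log y\le2(\sqrt y-1)$ gives
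$$\int f_0\log(f+\rho)\le\int f_0\log(f_0+\rho)+2\int f_0\Big(\frac\rho{f_0+\rho}\Big)^{1/2}-\|\sqrt f-s\|^2.$$
Apply this for each $z$ and let $\rho\downarrow0$. Uniformly over all optimal pairs,
$$pl(\delta)/n\le\ell_0-E_z\|\sqrt f-s_z\|^2+o_P(1).\tag{19}$$

The expectation in (19) is at least $\frac14E\|s_z-s_{\tilde z}\|^2$. This is bounded away from zero on $|\delta|\ge\varepsilon$, because $z$ has nonsingular covariance matrix and $\|s(\cdot+y)-s\|$ is bounded away from zero when $|y|$ is. By (18), global maximizers exist with probability tending to one and are consistent. Moreover, $\|\sqrt f-s\|=o_P(1)$ uniformly over optimal pairs with $|\delta|\le\delta_n$.

*The information.* Fix a unit vector $v$ and a smooth, compactly supported real function $\zeta$. Let $0\le\vartheta\le1$ be smooth with compact support in $(0,\infty)$, and put $F(y)=\int_0^y\vartheta(t)\,dt/t$. For large $n$, $\bar\psi=\psi$ wherever $\vartheta(f)\ne0$. The proof of Lemma 2 and an integration by parts give
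$$v'Bv+o_P(1)\ge\int\{2\zeta\,\vartheta(f)\,v'\psi-\zeta^2\}q_\delta=2\int F(f)\,\partial_v(\zeta q_\delta)-\int\zeta^2q_\delta.$$
Here $F(f)\to F(f_0)$ boundedly in measure, while $q_\delta$ and its gradient converge in $L^1$ to $f_0$ and its gradient. The right side therefore tends to
$$2\int F(f_0)\,\partial_v(\zeta f_0)-\int\zeta^2f_0=\int\{2\zeta\,\vartheta(f_0)\,v'\psi_0-\zeta^2\}f_0.$$
The last equality follows from the chain rule for the Lipschitz function $yF(y)$. Let $\vartheta\uparrow1$, and then let $\zeta\to v'\psi_0$ in $L^2(f_0)$. The limit is $v'Jv$, as required. ∎

## 6. Discussion

Under the conditions of Theorem 1, fitting contamination, clusters, or both never reduces the asymptotic efficiency of an estimated covariate effect below that of least squares. The fitted mixture may be false, overfitted, or chosen from the data. The reason is closure under normal noise. Heavy tails alone do not give this guarantee, as the $t$ distribution shows.

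Some limits should be kept in mind. The dimensions are fixed, and the mixture parameters must maximize the likelihood globally for each $\beta$, which an ECM algorithm does not ensure. Theorem 1 concerns consistent local maximizers in $\beta$; consistency of the global maximizer is proved only in Theorems 2 and 4. Finally, the results apply to effects shared by all clusters and to the centre of a single cluster. They do not cover the individual means of overlapping, unlabelled clusters, which a false component model can bias.
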